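# The Size–Strength Trade-off of Cut-Generating Linear Programs for Cyclic Group Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much strength is lost when Gomory's cut-generating linear program for the cyclic group problem of order $K$ is replaced by a smaller one. We say that a linear program has gap at most $\rho$ if its cuts give at least a fraction $1/\rho$ of the group bound for every nonnegative objective. We prove that the least number of inequalities in such a program is $(K/\rho)^2$, up to a factor $K^{o(1)}$, whenever $\rho$ is at most half the order of the right-hand side. The upper bound is attained using piecewise linear functions with fixed breakpoints. The lower bound holds for arbitrary linear programs, including those whose gap is a power of $K$. For the master equality knapsack problem of order $K$, in contrast, every polynomially bounded gap requires $K^{2-o(1)}$ inequalities.

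## 1 Introduction

Group relaxations are a basic source of cutting planes for integer programs without special structure. Gomory [12] showed that the strongest cuts for a cyclic group of order $K$ can be found with a linear program that has $O(K^2)$ inequalities. The groups that arise from simplex tableaux are usually too large for this program to be solved.

One response is to search a smaller space of cuts. Gomory and Johnson [13] interpolated the inequalities of a small group, and Dash and Günlük [8] and Fischetti and Saturni [10] studied the resulting cuts. Cornuéjols et al. [7] considered multiplying the row by an integer first. Richard et al. [20] and Miller et al. [16] introduced the $\mathrm{CPL}_n$ lifting functions. For fixed breakpoints $z$, the superadditive ones form a polytope $P\Theta_n(z)$ with $O(n^2)$ inequalities, whatever the value of $K$. Miller et al. analyzed a case with $n=3$, and Köppe and Zhou [15] developed software for analyses of this kind. For large $n$, Miller et al. proposed to generate cuts by optimizing over $P\Theta_n(z)$.

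This proposal leads to a general question. How strong can the cuts of a linear program with $n^2$ inequalities be when $K$ is much larger than $n$? We measure strength by the worst-case ratio of bounds, as in Goemans [11] and Averkov et al. [1]. When the right-hand side generates the group, the answer is essentially a factor $K/n$.

Lower bounds on the size of linear programs rest on the factorization method of Yannakakis [23], which Braun et al. [4] extended to approximations. For knapsack polytopes, superpolynomial bounds in the number of variables are known [2, 19], but they do not identify the dependence on the size of the coefficients. Large gaps lead to nonnegative matrices from which only a very small constant is subtracted. Such matrices, and the related monotone linear programs, were studied by Hrubeš [14] and by de Oliveira Oliveira and Pudlák [17]. Part [18] and Sheshadri [21] give recent work in this direction on other problems. We are not aware of earlier published bounds that determine the exponents of $K$ and $\rho$ for group problems.

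In Section 2, we define the model and state the main theorem. In Section 3, we construct small linear programs. In Section 4, we prove that they cannot be substantially improved. We conclude in Section 5.

The paper has three main contributions. First, for every nonzero right-hand side and $1\le\rho\le K$, we construct a linear program of size $K^{o(1)}(K/\rho)^2$ and gap at most $\rho$. Second, we prove a matching lower bound when $\rho$ is at most half the order of the right-hand side. Third, this lower bound comes from a factorization theorem for three-term equations that loses nothing in the exponent when the subtracted constant is polynomially small. The same theorem gives the result for equality knapsacks.

## 2 Cut-generating systems and their strength

Let $K\ge2$ and $1\le r_0\le K-1$. The master cyclic group problem is

$$C_{K,r_0}=\Big\{x\in\mathbb Z_+^{K-1}\ \Big|\ \sum_{a=1}^{K-1}ax_a\equiv r_0 \pmod K\Big\}.$$

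Its convex hull $P=P(C_{K,r_0})$ is a polyhedron with recession cone $\mathbb R_+^{K-1}$. We call a vector $\pi$ *valid* if $\pi x\ge1$ on $P$. Valid vectors are nonnegative. Together with $x\ge0$, they describe $P$.

**Definition 1** *A cut-generating system, or system, consists of a nonempty polyhedron $\Theta$, given by linear equations and inequalities, and an affine map $\theta\mapsto\pi^\theta$ such that $\pi^\theta$ is valid for all $\theta\in\Theta$. Its size is one plus the number of inequalities. It has gap at most $\rho$ if, for every valid $\pi$, there is $\theta\in\Theta$ with $\pi^\theta\le\rho\pi$. We denote by $\sigma(K,r_0,\rho)$ the least size of a system with gap at most $\rho$.* □

Separating a point $x^*$ amounts to minimizing $\pi^\theta x^*$ over $\Theta$. Let

$$Q=\{x\ge0\mid \pi^\theta x\ge1\ \text{ for all }\theta\in\Theta\}.$$

By the separation theorem, $\rho\pi$ lies in $\{\pi^\theta\mid\theta\in\Theta\}+\mathbb R_+^{K-1}$ if and only if $\rho\pi x\ge1$ on $Q$. The gap is therefore at most $\rho$ exactly when $P\subseteq Q\subseteq\frac1\rho P$. Equivalently, $\min_Q cx\ge\frac1\rho\min_P cx$ for all $c\ge0$.

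**Example 2** *Gomory's system consists of the nonnegative subadditive functions $\pi$ on $\mathbb Z_K$ with $\pi_0=0$ and $\pi_{r_0}=1$. It has size $O(K^2)$ and gap 1 [12]. For fixed $z$, the group representation of a $\mathrm{CPL}_n$ function is affine in $\theta\in P\Theta_n(z)$. These functions thus form a system of size $O(n^2)$ [16].* □

**Theorem 3** *For every $\delta>0$ there is $K_0$ with the following property. Let $K\ge K_0$, let $d=K/\gcd(K,r_0)$ be the order of $r_0$, and let $1\le\rho\le d/2$. Then*

$$K^{-\delta}\Big(\frac K\rho\Big)^2\ \le\ \sigma(K,r_0,\rho)\ \le\ K^{\delta}\Big(\frac K\rho\Big)^2 .$$

*The upper bound holds for all $1\le\rho\le K$.*

The upper bound is proved in Section 3 and the lower bound in Section 4. The theorem can also be stated for formulations in the $x$-variables.

**Corollary 4** *Let $1\le\rho\le d/2$. Up to a factor $K^{o(1)}$, the least number of inequalities in an extended formulation of a polyhedron $Q$ with $P\subseteq Q\subseteq\frac1\rho P$ is $K+(K/\rho)^2$.*

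**Proof** By linear programming duality, a system of size $s$ gives an extended formulation of its set $Q$ with at most $s+K$ inequalities. Conversely, suppose that $Q$ has an extended formulation with $s$ inequalities. By Farkas' lemma, the vectors $\pi$ with $\pi x\ge1$ on $Q$ form a system of size at most $s+2$, and its gap is at most $\rho$. Also $s\ge K-1$, because $Q$ is full-dimensional and contains no line. □

## 3 Small systems from piecewise linear functions

In this section, we prove the following explicit bound. Let $\ell=\lceil\log_2K\rceil$, and let $\tau$ be the number of divisors of $K$.

**Theorem 5** *For all $K$, $r_0$ and $1\le\rho\le K$, we have $\sigma(K,r_0,\rho)=O(\tau^6\ell^7K^2/\rho^2)$.*

Since $\tau=K^{o(1)}$, this implies the upper bound in Theorem 3. The construction multiplies the row so that all cheap columns are far from the right-hand side. It then interpolates on a coarse grid and corrects the coefficients that are too small to tolerate the interpolation error.

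Fix an integer $b$ with $1\le b\le K$, and set

$$R=12\tau^2b,\qquad W=2\ell^2R.$$

We write $\|u\|_{\mathbb T}$ for the distance from $u$ to the nearest integer, and $\mathbf e(u)=\exp(2\pi\sqrt{-1}\,u)$. Sums of elements of a set may contain repetitions.

### 3.1 Choice of multipliers

**Lemma 6** *Let $h\ge2$ divide $K$, and let $r\in\mathbb Z_h$. There are units $\mu_1,\dots,\mu_\ell$ of $\mathbb Z_h$ with the following property. If $A$ generates $\mathbb Z_h$ and $r$ is not a sum of at most $W$ elements of $A$, then for some $i$,*

$$\|\mu_i(a-r)/h\|_{\mathbb T}>b/h\quad\text{for all }a\in A. \tag{1}$$

**Proof** Let $w$ be a uniformly random unit of $\mathbb Z_h$, and let $\chi\in\mathbb Z_h$ have order $m>R$. For a nonzero integer $y$, put $m'=m/\gcd(m,y)$. Modulo 1, the number $\chi yw/h$ is uniform on $\varphi(m')$ of the multiples of $1/m'$, where $\varphi$ is Euler's function. We have $m'/\varphi(m')=\prod_{p\mid m'}p/(p-1)\le\tau$. Hence

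$$\Pr\big[\|\chi(r+yw)/h\|_{\mathbb T}<1/R\big]\le\frac{2m'/R+1}{\varphi(m')}\le\tau\Big(\frac2R+\frac{\gcd(m,y)}m\Big).$$

Also $\sum_{y=1}^b\gcd(m,y)\le\sum_{g\mid m}g\lfloor b/g\rfloor\le\tau b$. The sum of these probabilities over $1\le|y|\le b$ is thus at most $6\tau^2b/R=1/2$.

Choose $w_1,\dots,w_\ell$ independently. Since $(h-1)2^{-\ell}<1$, there is a choice such that every $\chi$ of order greater than $R$ has an index $i$ with

$$\|\chi(r+yw_i)/h\|_{\mathbb T}\ge1/R\quad\text{for all }1\le|y|\le b. \tag{2}$$

Set $\mu_i=w_i^{-1}$, and suppose that (1) fails for every $i$. Then $A$ contains elements $r+y_iw_i$ with $|y_i|\le b$, and $y_i\ne0$ because $r\notin A$. Let $B$ consist of these elements and a minimal generating subset of $A$. Then $|B|\le2\ell$.

For each $\chi\ne0$, some $a\in B$ satisfies $\|\chi a/h\|_{\mathbb T}\ge1/R$. If the order of $\chi$ exceeds $R$, this follows from (2). Otherwise, any $a\in B$ with $\chi a\ne0$ will do.

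Consider $Z=\sum_{a\in B}\sum_{i=1}^\ell k_{a,i}\,a$, where the $k_{a,i}$ are independent and uniform on $\{0,\dots,R-1\}$. If $\|u\|_{\mathbb T}\ge1/R$, then

$$|\mathbb E\,\mathbf e(k_{a,i}u)|\le\frac1{2R\|u\|_{\mathbb T}}\le\frac12 .$$

Therefore $|\mathbb E\,\mathbf e(\chi Z/h)|\le2^{-\ell}$ for all $\chi\ne0$. Fourier inversion gives $\Pr[Z=r]\ge(1-(h-1)2^{-\ell})/h>0$. So $r$ is a sum of at most $W$ elements of $A$, a contradiction. □

### 3.2 A system for one multiplier

Let $h\ge2$ divide $K$, let $r\in\mathbb Z_h\setminus\{0\}$, and let $\mu$ be a unit of $\mathbb Z_h$. Put

$$\Lambda=3K/b,\qquad n=\lceil\ell\Lambda\rceil,\qquad N=\lceil\Lambda^2\rceil.$$

The unknowns are two continuous functions $F$ and $G$ of period 1. They are linear between consecutive multiples of $1/n$ and of $1/N$, respectively. We impose

$$F(u)+F(v)\ge F(u+v),\qquad u,v\in\tfrac1n\mathbb Z, \tag{3}$$

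$$|F(u+\tfrac1n)-F(u)|\le\Lambda/n,\qquad u\in\tfrac1n\mathbb Z, \tag{4}$$

$$F(\mu r/h)\ge2, \tag{5}$$

$$G(v)\ge0,\quad G(v)\ge2^{-i}\big(F(2^iv)-\tfrac1\ell\big)+\Lambda/N,\qquad v\in\tfrac1N\mathbb Z,\ \ 0\le i\le\ell. \tag{6}$$

These are $O(\ell^2K^2/b^2)$ linear inequalities in the values of $F$ and $G$ at their breakpoints.

**Proposition 7** *If $F$ and $G$ satisfy (3)–(6), then $\sum_{a=1}^{h-1}G(\mu a/h)x_a\ge1$ is valid for $C_{h,r}$.*

**Proof** The function $F(u)+F(v)-F(u+v)$ is affine on each triangle cut out by the lines on which $u$, $v$ or $u+v$ belongs to $\frac1n\mathbb Z$. So (3) implies that $F$ is subadditive everywhere, as in [13]. By (4), the function $2^{-i}F(2^iv)$ is $\Lambda$-Lipschitz. Hence (6) gives

$$2^iG(v)\ge F(2^iv)-1/\ell\quad\text{for all real }v\text{ and }0\le i\le\ell.$$

As $G\ge0$, it suffices to consider a vertex $x$ of $P(C_{h,r})$. We use Gomory's bound $\prod_a(1+x_a)\le h$ [12]. It holds because otherwise two distinct integer vectors $y,y'$ between $0$ and $x$ would have the same group sum, and $x\pm(y-y')$ would both be solutions.

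The binary expansion of $x_a$ has at most $\log_2(1+x_a)$ ones. All the expansions together thus have at most $\ell$ ones. Summing over the pairs $(a,i)$ for which $2^i$ occurs in $x_a$, we obtain

$$\sum_aG(\mu a/h)x_a\ge\sum_{(a,i)}\big(F(2^i\mu a/h)-\tfrac1\ell\big)\ge F(\mu r/h)-1\ge1.\qquad\square$$

**Proposition 8** *Let $\pi$ be subadditive on $\mathbb Z_h$, with $\pi(0)=0$, $\pi(r)>1/2$, and $\pi(a)\ge1/(4K)$ for $a\ne0$. Assume that $A=\{a\mid\pi(a)\le1/(2W)\}$ generates $\mathbb Z_h$. Then, for one of the multipliers $\mu$ of Lemma 6, system (3)–(6) has a solution with $G(\mu a/h)\le7W\pi(a)$ for all $a\ne0$.*

**Proof** By subadditivity, $r$ is not a sum of at most $W$ elements of $A$. Choose $\mu$ satisfying (1), and define

$$F_0(u)=\min_{a\in\mathbb Z_h}\big\{6W\pi(a)+\Lambda\|u-\mu a/h\|_{\mathbb T}\big\}.$$

This function is subadditive and $\Lambda$-Lipschitz. Moreover $F_0(\mu r/h)\ge3$, since the first term exceeds 3 for $a\notin A$ and the second does for $a\in A$. Let $F$ interpolate $F_0$ on $\frac1n\mathbb Z$. Then $|F-F_0|\le\Lambda/n\le1/\ell$, and (3)–(5) hold.

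Next let

$$G_0(v)=\max\Big\{0,\ \max_{0\le i\le\ell}2^{-i}\big(F(2^iv)-\tfrac1\ell\big)\Big\},$$

and let $G$ interpolate $G_0+\Lambda/N$ on $\frac1N\mathbb Z$. Then (6) holds. Since $G_0$ is $\Lambda$-Lipschitz, $G\le G_0+2\Lambda/N$. For each $i$,

$$F(2^i\mu a/h)-\tfrac1\ell\le F_0(2^i\mu a/h)\le6W\pi(2^ia)\le2^i\cdot6W\pi(a).$$

Thus $G_0(\mu a/h)\le6W\pi(a)$. Finally, $2\Lambda/N\le2b/(3K)\le W\pi(a)$ for $a\ne0$. □

### 3.3 Proof of Theorem 5

Take $b=\lfloor\rho/(168\ell^2\tau^2)\rfloor$. If $b=0$, Gomory's system has the required size. Otherwise $7W\le\rho$ and $b\ge\rho/(336\ell^2\tau^2)$. We use two kinds of cuts.

1. For each subgroup $H$ of $\mathbb Z_K$ with $r_0\notin H$, we use $\sum_{a\notin H}x_a\ge1$.
2. For each pair of subgroups $H_0\subset H$ with $r_0\in H\setminus H_0$, we identify $H/H_0$ with $\mathbb Z_h$ and let $r$ be the image of $r_0$. For each multiplier of Lemma 6, we use (3)–(6). The cut has coefficient 0 on $H_0$, coefficient 1 outside $H$, and the coefficient from Proposition 7 on $H\setminus H_0$.

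All these cuts are valid. We combine their systems by the disjunctive construction of Balas [3]. Each system receives its own variables and a nonnegative weight. The weights sum to one, and the constant terms in each system and its cut are multiplied by its weight. The coefficient vectors are then added. A system of weight zero contributes a nonnegative vector, so the sum is valid. The total size is

$$O(\tau^2\ell\cdot\ell^2K^2/b^2)=O(\tau^6\ell^7K^2/\rho^2).$$

It remains to bound the gap. Let $\pi$ be valid. Replacing $\pi(a)$ by the least cost of a representation of $a$, we may assume that $\pi$ is subadditive, $\pi(0)=0$ and $\pi(r_0)\ge1$.

Let $H_0$ be maximal among the subgroups on which $\pi\le|H_0|/(4K)$. The function $\tilde\pi(a)=\min_{g\in H_0}\pi(a+g)$ is subadditive on $\mathbb Z_K/H_0$, and $\tilde\pi(r_0)\ge3/4$. We claim that $\tilde\pi\ge1/(4K)$ outside $H_0$. Otherwise some $a\notin H_0$ has $\pi(a)<1/(4K)$. If $a$ has order $t$ modulo $H_0$, then on the subgroup generated by $H_0$ and $a$,

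$$\pi\le\frac{|H_0|+t-1}{4K}\le\frac{t|H_0|}{4K}.$$

This contradicts maximality.

Let $H$ be generated by the elements with $\tilde\pi\le1/(2W)$. For $a\notin H$, we have $1\le2W\pi(a)$. If $r_0\notin H$, the cut of the first kind is therefore at most $\rho\pi$. If $r_0\in H$, Proposition 8 applies to $\tilde\pi$ on $H/H_0$. It gives a cut of the second kind that is at most $7W\pi\le\rho\pi$. □

## 4 Lower bounds for arbitrary systems

In Section 4.1, we reduce the lower bounds to a factorization theorem. Sections 4.2 and 4.3 prepare its proof, and Section 4.4 completes it.

### 4.1 Solutions with three terms

Call a set of integers *free* if no three of its elements, distinct or not, sum to zero. Let $V_1,V_2,V_3$ be disjoint finite sets of nonzero integers, and let $V$ be their union. Let $E$ be a set of $m$ triples $t=(t_1,t_2,t_3)\in V_1\times V_2\times V_3$ with $t_1+t_2+t_3=0$. We also view a triple as a subset of $V$. Note that two entries determine a triple.

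**Theorem 9** *Let $0<\delta<1$ and $\kappa\ge1$. Let $m$ be sufficiently large in terms of $\delta$ and $\kappa$, and let $\varepsilon\ge m^{-\kappa}$. Suppose that $p_1,\dots,p_s:E\to\mathbb R_+$ are such that, for every free $S\subseteq V$, the function*

$$t\mapsto|t\setminus S|-\varepsilon$$

*is a nonnegative combination of $p_1,\dots,p_s$. Then $s+|V|>m^{1-\delta}$.*

We first derive its consequences. Definition 1 also applies to the master equality knapsack set $\{x\in\mathbb Z_+^K\mid\sum_{a=1}^Kax_a=K\}$. In that case, we require the gap condition only for nonnegative valid $\pi$.

**Proposition 10** *Let $0<\delta<1$ and $\kappa\ge1$. Let $r$ be a sufficiently large integer in terms of $\delta$ and $\kappa$, and let $1\le\rho\le r^\kappa/4$. Consider either $C_{K,r}$ with $r\le K/(2\rho)$, or the master equality knapsack set of order $r$. Then every system with gap at most $\rho$ has size at least $r^{2-\delta}$.*

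**Proof** Consider the columns $a$ in the intervals $(0.25r,0.3r]$, $(0.3r,0.32r]$ and $[0.38r,0.45r)$. Label column $a$ by $3a-r$, and let $V_1,V_2,V_3$ be the three sets of labels. Let $E$ contain all zero-sum triples in $V_1\times V_2\times V_3$. Then $|V|\le r$ and

$$m\ge(0.05r-1)(0.02r-1)\ge r^2/2000.$$

Each $t\in E$ gives a solution $x^t$ with three ones.

For a free set $S\subseteq V$, let $\pi^S$ equal $1/(4\rho)$ on the columns of $S$ and $1+1/(4\rho)$ on all other columns. We claim that $\pi^S$ is valid. A solution of cost below 1 would have fewer than $4\rho$ terms, all in $S$. In the group case, their sum would be less than $2\rho r\le K$. So in both cases their sum as integers would be $r$. Since the terms lie in $(r/4,r/2)$, there would be exactly three, which contradicts freeness.

Take a system of size $s$ and gap at most $\rho$. Let $y_1(\theta),\dots,y_{s-1}(\theta)$ be the slacks of its inequalities, and let $y_s=1$. By Farkas' lemma, there are numbers $p_j(t)\ge0$ with $\pi^\theta x^t-1=\sum_jp_j(t)y_j(\theta)$ on $\Theta$. Choose $\theta$ with $\pi^\theta\le\rho\pi^S$. Then

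$$\rho\Big(|t\setminus S|-\frac1{4\rho}\Big)=\rho\pi^Sx^t-1=\sum_{j=1}^sy_j(\theta)p_j(t)+\sum_{a\in V}(\rho\pi^S_a-\pi^\theta_a)x^t_a .$$

This is a nonnegative combination of $s+|V|$ fixed nonnegative functions. Theorem 9, with $\delta/3$ and $\varepsilon=1/(4\rho)\ge m^{-\kappa}$, gives $s+2r>m^{1-\delta/3}$. The result follows. □

**Proof of the lower bound in Theorem 3** We may assume that $\delta<1$. We may also assume that $K/\rho\ge K^{\delta/2}$, since sizes are at least 1. Let $p$ be the least prime that does not divide $d$. By Chebyshev's estimates, $p=O(\log K)$.

Let $u$ be the largest of $1,p,p^2,\dots$ that is at most $d/(2\rho)$, and put $r=uK/d$. Then $r$ has order $d$, so an automorphism of $\mathbb Z_K$ maps $r_0$ to $r$. This only permutes the variables. For large $K$,

$$K^{\delta/3}\le\frac K{2\rho p}\le r\le\frac K{2\rho}.$$

Proposition 10, with $\delta/2$ and $\kappa=6/\delta$, gives

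$$\sigma(K,r_0,\rho)\ge r^2K^{-\delta/2}\ge K^{-\delta}(K/\rho)^2.\qquad\square$$

The knapsack case of Proposition 10 gives the following.

**Corollary 11** *Let $\delta,\kappa>0$. For all sufficiently large $K$, every system with gap at most $K^\kappa$ for the master equality knapsack set of order $K$ has size at least $K^{2-\delta}$.* □

We now turn to Theorem 9. As in Chan et al. [5], we test the factorization against signed weights, and we use the fact that a nonnegative coefficient is strongly affected by few columns. A single test leaves an error that may be far larger than $\varepsilon$. We therefore build the weights from the conditional mean of the factorization itself, and bound the error by conditional means given one more Fourier character. This is an energy increment argument of the kind used in additive combinatorics [22].

Assume, for a contradiction, that $s+|V|\le m^{1-\delta}$. Set

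$$\gamma=\delta/6,\quad D=\lceil m^\gamma\rceil,\quad\lambda=m^{-4\gamma},\quad\zeta=m^{-\kappa-3},\quad k=\lceil(\kappa+4)/\gamma\rceil .$$

From now on, implied constants depend only on $\delta$ and $\kappa$, and $\|\cdot\|$ is the Euclidean norm.

### 4.2 Preparing the factorization

We first reduce to 0–1 functions and remove the triples that have too much individual influence. The removal step is related to the reduction of leverage scores in Cohen et al. [6].

Given $E'\subseteq E$, let $E_a=\{t\in E'\mid a\in t\}$. We work with a list of nonempty sets $T_j\subseteq E'$ and, for each $a\in V$, a list $\mathcal B_a$ of subsets of $E_a$. Let $M_a$ be the matrix with rows indexed by $E_a$ and with columns

$$|T_j|^{-1/2}\,\mathbf 1_{T_j\cap E_a}\ \text{ for all }j,\qquad \zeta^{-1}\mathbf 1_B\ \text{ for }B\in\mathcal B_a .$$

Define

$$H_a=I-(I+M_aM_a^{\top})^{-1}=M_a(I+M_a^\top M_a)^{-1}M_a^\top .$$

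**Lemma 12** *There are a nonempty set $E'$, at most $m$ sets $T_j$, and lists $\mathcal B_a$ with at most $m$ members in total, such that:*

*(i) $|T_j\cap E_a|\le|T_j|/(2D)$ for all $j$ and $a$.*

*(ii) For all $t\in E'$ and $a\in t$, we have $\sum_{j:\,t\in T_j}1/|T_j|\le\lambda$ and $H_a(t,t)\le\lambda$.*

*(iii) For each free $S$, there are numbers $c_j\in[0,3]$ and $x_B\in[-3,3]$ with the following properties. The function $f_a=\sum_{B\in\mathcal B_a}x_B\mathbf 1_B$ is nonnegative when $a\in S$, and*

$$-3m\zeta\ \le\ Y(t):=\varepsilon+\sum_{a\in t}f_a(t)+\sum_{j:\,t\in T_j}c_j\ \le\ 0\qquad\text{for all }t\in E'. \tag{7}$$

**Proof** Scale each nonzero $p_i$ to have maximum 1. Its coefficients are then at most 3. Expand its values in binary, and truncate with error at most $\zeta$. This gives $s_1=O(s\log m)$ sets $T_j$. Start with $E'=E$ and $\mathcal B_a=\{E_a\}$. Give $E_a$ the coefficient $-1$ if $a\notin S$, and 0 otherwise. Then (iii) holds.

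We repeat the following operations as long as one applies.

- If (i) fails for $j$ and $a$, *split*: add $T_j\cap E_a$ to $\mathcal B_a$ with coefficient $c_j$, and remove it from $T_j$.
- If (ii) fails for $t$, *delete* $t$ from $E'$ and from all sets.

Empty sets $T_j$ are discarded. Both operations preserve (iii).

A split multiplies $|T_j|$ by less than $1-1/(2D)$. So there are $O(s_1D\log m)=o(m)$ splits, and the bounds on the numbers of sets follow. To count deletions, consider

$$\Psi=\sum_{a\in V}\ln\det(I+M_aM_a^\top)+4\sum_j\Big(1+\frac12+\dots+\frac1{|T_j|}\Big)\ \ge0 .$$

Adding $vv^\top$ to a matrix that is at least $I$ increases its log-determinant by an amount between 0 and $\ln(1+\|v\|^2)\le\|v\|^2$. The columns belonging to one set $T_j$ have total squared norm 3. Hence initially $\Psi=O((s_1+|V|)\log m)$. A split removes the columns of $T_j$, inserts its new columns, and inserts one column $\zeta^{-1}\mathbf 1_B$. It thus increases $\Psi$ by at most $O(\log m)$.

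Now consider the deletion of $t$, and put $L=\sum_{j:\,t\in T_j}1/|T_j|$. By Cramer's rule, removing row $t$ from $M_a$ multiplies the determinant by $1-H_a(t,t)$. Updating the factors $|T_j|^{-1/2}$ then adds positive semidefinite matrices of total trace at most $3L$. The second sum in $\Psi$ falls by $4L$. So $\Psi$ falls by at least $L+\sum_{a\in t}H_a(t,t)>\lambda$.

The number of deletions is therefore

$$O\big(m^{1-\delta}D\lambda^{-1}\log^3m\big)=O\big(m^{1-\gamma}\log^3m\big)<m .$$

The process ends with $E'\ne\emptyset$. □

Fix these sets. For any real vector $z=(c,x)$, define $f_a$ as in (iii), and define $\mathcal N(z)\ge0$ by

$$\mathcal N(z)^2=\sum_j|T_j|c_j^2+\zeta^2\sum_Bx_B^2+\min_y\sum_{a\in V}\Big(\Big\|f_a+\sum_jy_{ja}\mathbf 1_{T_j\cap E_a}\Big\|^2+\sum_j|T_j|y_{ja}^2\Big).$$

Taking $y=0$ shows that

$$\mathcal N(z)\le7m^2\quad\text{if all entries of }z\text{ lie in }[-3,3]. \tag{8}$$

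**Lemma 13** *For all complex vectors $w_a$ indexed by $E_a$,*

$$\Big|\sum_aw_a^\top f_a\Big|\le\mathcal N(z)\Bigg[\Big(\sum_aw_a^*H_aw_a\Big)^{1/2}+\Big(\sum_{a,j}\frac{|w_a^\top\mathbf 1_{T_j\cap E_a}|^2}{|T_j|}\Big)^{1/2}\Bigg].$$

**Proof** Take a minimizing $y$, and let $v_a$ have entries $|T_j|^{1/2}y_{ja}$ and $\zeta x_B$. Then

$$f_a=M_av_a-\sum_jy_{ja}\mathbf 1_{T_j\cap E_a},\qquad\sum_av_a^\top(I+M_a^\top M_a)v_a\le\mathcal N(z)^2 .$$

Apply the Cauchy–Schwarz inequality to each of the two terms of $f_a$. For the first, use the inner product defined by $I+M_a^\top M_a$. □

### 4.3 Random free sets

We combine several copies of Erdős's random construction of sum-free sets [9]. Let $q=144k$ and $\Gamma=\{1,\dots,q\}^3$. For $1\le h\le q$, let $\Gamma_h$ be the set of $g\in\Gamma$ in which $h$ occurs. Any three of these sets meet, while each $g$ lies in at most three of them.

Let $\omega$ be uniform on $(\mathbb R/\mathbb Z)^\Gamma$, and define

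$$S_\omega=\big\{a\in V\ \big|\ \text{for some }h,\ \ a\omega_g\in(\tfrac13,\tfrac23)+\mathbb Z\ \text{ for all }g\in\Gamma_h\big\}.$$

This set is free. Indeed, any three of its elements satisfy the condition at a common $g$, and three numbers in $(\frac13,\frac23)$ cannot have an integer sum.

Let $\beta$ be the tent function on $\mathbb R/\mathbb Z$ with support $[\frac13,\frac23]$ and height 6. Its integral is 1. It is a translate of a function with nonnegative Fourier coefficients and value 6 at the origin, so $\sum_i|\hat\beta(i)|=6$. For $X\subseteq\{1,\dots,q\}$ with $|X|\ge q/2$, and for $a\in V$, let

$$\alpha_a=\frac1{|X|}\sum_{h\in X}\prod_{g\in\Gamma_h}\beta(a\omega_g)=1+\sum_{\xi\ne0}\hat\alpha(\xi)\,\mathbf e(a\,\xi\cdot\omega). \tag{9}$$

Here $\xi$ ranges over the integer vectors supported on $\bigcup_{h\in X}\Gamma_h$. The coefficients $\hat\alpha(\xi)$ do not depend on $a$, and

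$$\sum_\xi|\hat\alpha(\xi)|\le6^{q^3}=O(1). \tag{10}$$

We have $\alpha_a\ge0$ and $\mathbb E\alpha_a=1$. Moreover, $\alpha_a=0$ when $a\notin S_\omega$.

**Lemma 14** *If $J\subseteq V$ and $|J|=D$, then $\Pr\big[\frac1D\sum_{a\in J}\alpha_a<\frac{11}{12}\big]\le\zeta/3$.*

**Proof** Order $\Gamma$. For $g\in\Gamma_h$, put

$$Z_{h,g}=\frac1D\sum_{a\in J}\big(\beta(a\omega_g)-1\big)\prod_{g'\in\Gamma_h,\ g'<g}\beta(a\omega_{g'}).$$

Call $g$ *bad* if $|Z_{h,g}|>1/(24q^3)$ for some $h$ with $g\in\Gamma_h$.

Condition on the coordinates before $g$, and expand $\beta-1$ in its Fourier series. For each $i\ne0$, the functions $\mathbf e(ia\omega_g)$ with $a\in J$ are orthonormal. The conditional $L^2$ norm of $Z_{h,g}$ is therefore $O(D^{-1/2})$. So $g$ is bad with conditional probability $O(1/D)$. It follows that at least $k$ coordinates are bad with probability $O(D^{-k})\le\zeta/3$.

If fewer than $k$ coordinates are bad, then all but at most $3k\le|X|/24$ of the sets $\Gamma_h$ contain no bad coordinate. For each such set, telescoping gives

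$$\frac1D\sum_{a\in J}\prod_{g\in\Gamma_h}\beta(a\omega_g)=1+\sum_{g\in\Gamma_h}Z_{h,g}\ge\frac{23}{24}.$$

The other terms in (9) are nonnegative, and $(23/24)^2>11/12$. □

### 4.4 Proof of Theorem 9

Fix coefficients as in Lemma 12(iii) for each free set, and let $z=(c,x)$ be the random vector belonging to $S_\omega$. For a list $\Xi$ of vectors in $\mathbb Z^\Gamma$, let $z^\Xi$ be the conditional expectation of $z$ given the values $\xi\cdot\omega \bmod 1$, $\xi\in\Xi$. Define

$$\Phi_n=\sup\big\{(\mathbb E\,\mathcal N(z^\Xi)^2)^{1/2}\ \big|\ \Xi\text{ is a list of }n\text{ vectors}\big\}.$$

**Proposition 15** *For $0\le n<k$,*

$$\max\{\varepsilon,\Phi_n\}\le O(m^{-\gamma})\,\Phi_{n+1}+O(m^2\zeta).$$

**Proof** Fix a list $\Xi$ of $n$ vectors. Write $\bar{\mathbb E}$ for the corresponding conditional expectation, and write $\bar z$, $\bar c_j$, $\bar f_a$ for conditional means.

*Step 1: independent coordinates.* Choose a set $\Gamma_0\subseteq\Gamma$ of at most $n$ coordinates such that no nonzero vector in the span of $\Xi$ vanishes on $\Gamma_0$. A nonzero integer vector supported outside $\Gamma_0$ cannot be cancelled by an integer combination of $\Xi$. By orthogonality of characters, the coordinates of $\omega$ outside $\Gamma_0$ are therefore jointly independent of the conditioning.

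Let $X=\{h\mid\Gamma_h\cap\Gamma_0=\emptyset\}$. Then $|X|\ge q-3k\ge q/2$. We use this set in (9), so the family $(\alpha_a)$ is independent of the conditioning. For a bounded random variable $Z$, write

$$\Delta_aZ=\bar{\mathbb E}[(\alpha_a-1)Z].$$

Define

$$I_j=\{a\in V\mid\Delta_ac_j<-\bar c_j/12-\zeta\}.$$

We claim that $|I_j|<D$ almost surely. Indeed, since $0\le c_j\le3$, Lemma 14 shows that every $J$ of size $D$ satisfies

$$\frac1D\sum_{a\in J}\bar{\mathbb E}[\alpha_ac_j]\ge\frac{11}{12}(\bar c_j-\zeta).$$

Such a set cannot be contained in $I_j$.

*Step 2: the weights.* Let $T_j^0$ be the set of triples of $T_j$ with no entry in $I_j$. Let $T_j^*$ be the set of those with at least two entries in $I_j$. Lemma 12(i) gives $|T_j^0|\ge|T_j|/2$. Since two entries determine a triple, $|T_j^*|\le D^2$.

Define functions on $E'$ by

$$g_0(t)=\varepsilon+\sum_{j:\,t\in T_j^0}\bar c_j,\qquad g_i(t)=\bar f_{t_i}(t)+\sum_{j:\,t\in T_j,\ t_i\in I_j}\bar c_j\quad(i=1,2,3),$$

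and put $U=(\sum_{i=0}^3\|g_i\|^2)^{1/2}$. All terms of $g_0$ are nonnegative. Therefore

$$U\ge\varepsilon,\qquad\sum_j|T_j|\bar c_j^2\le2U^2. \tag{11}$$

In the definition of $\mathcal N(\bar z)$, take $y_{ja}=\bar c_j$ for $a\in I_j$, and $y_{ja}=0$ otherwise. This gives

$$\mathcal N(\bar z)^2\le(2D+3)U^2+9m\zeta^2. \tag{12}$$

Let $u=g_0+|g_1|+|g_2|+|g_3|$, and let $u_i=u-g_i$ for $i=1,2,3$. Then $0\le u_i\le2u$ and $\|u\|\le2U$. The weight of $t$ is

$$\nu(t)=u(t)+\sum_{i=1}^3u_i(t)(\alpha_{t_i}-1).$$

By (7) and the nonnegativity of $u$, $u_i$ and $\alpha_{t_i}$,

$$\bar{\mathbb E}[\nu(t)Y(t)]\le-\sum_{i=1}^3u_i(t)\,\bar{\mathbb E}Y(t)\le18m\zeta\,u(t). \tag{13}$$

*Step 3: a lower bound for each term of $Y(t)$.* Fix $t$ and omit it from the notation. Indices $i$ and $l$ range over $\{1,2,3\}$. For every bounded $Z$,

$$\bar{\mathbb E}[\nu Z]=u\,\bar{\mathbb E}Z+\sum_iu_i\Delta_{t_i}Z .$$

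The constant $\varepsilon$ contributes $u\varepsilon$. There are four other cases.

1. Let $Z=f_{t_i}(t)$. Then $\alpha_{t_i}Z\ge0$ by Lemma 12(iii), so $\Delta_{t_i}Z\ge-\bar{\mathbb E}Z$. Thus
$$\bar{\mathbb E}[\nu Z]\ge g_i\,\bar{\mathbb E}Z+\sum_{l\ne i}u_l\Delta_{t_l}Z .$$
2. Let $Z=c_j$, where $t\in T_j$ and $t\cap I_j=\{t_i\}$. Again $\alpha_{t_i}Z\ge0$, so the same inequality holds.
3. Let $Z=c_j$, where $t\in T_j^0$. The definition of $I_j$ gives $\bar{\mathbb E}[\nu Z]\ge u\bar c_j/2-6\zeta u$.
4. Let $Z=c_j$, where $t\in T_j^*$. Using $\Delta_{t_i}c_j\ge-\bar c_j$ for all $i$, we obtain
$$\bar{\mathbb E}[\nu Z]\ge(g_1+g_2+g_3-2u)\bar c_j\ge\sum_{i:\,t_i\in I_j}g_i\bar c_j-3u\bar c_j .$$

The leading terms add up to at least $ug_0/2+g_1^2+g_2^2+g_3^2$. Sum over $t\in E'$ and compare with (13). Since $u\ge g_0$ and $\sum_tu(t)\le2\sqrt m\,U$, we obtain

$$U^2/2\le|R_1|+|R_2|+R_3+48m^{3/2}\zeta U, \tag{14}$$

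where

$$R_1=\sum_{i\ne l}\ \sum_{t\in E'}u_l(t)\,\Delta_{t_l}f_{t_i}(t),$$

$$R_2=\sum_{i\ne l}\ \sum_j\ \sum_{t\in T_j:\ t\cap I_j=\{t_i\}}u_l(t)\,\Delta_{t_l}c_j,$$

$$R_3=3\sum_j\bar c_j\sum_{t\in T_j^*}u(t).$$

*Step 4: the error terms.* Lemma 12(ii) implies that

$$\sum_j\|u\mathbf 1_{T_j}\|^2/|T_j|\le\lambda\|u\|^2. \tag{15}$$

By the Cauchy–Schwarz inequality and (11),

$$R_3\le3D\sum_j\bar c_j\|u\mathbf 1_{T_j}\|=O(D\sqrt\lambda)\,U^2=O(m^{-\gamma})\,U^2. \tag{16}$$

For $\xi$ occurring in (9), let $z^\xi$ denote the conditional mean of $z$ for the list obtained by appending $\xi$ to $\Xi$. Define $c_j^\xi$ and $f_a^\xi$ accordingly, and put

$$N_\xi=\big(\bar{\mathbb E}\,\mathcal N(z^\xi)^2\big)^{1/2},\qquad N'=\sum_{\xi\ne0}|\hat\alpha(\xi)|N_\xi .$$

By (9) and the tower property,

$$\Delta_ac_j=\sum_{\xi\ne0}\hat\alpha(\xi)\,\bar{\mathbb E}\big[\mathbf e(a\,\xi\cdot\omega)\,c_j^\xi\big].$$

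The same formula holds for the other entries of $z$.

Fix $i\ne l$ and $\xi$. For $a\in V_i$ and $t\in E_a$, let $w_a(t)=u_l(t)\,\mathbf e(t_l\,\xi\cdot\omega)$. Let $w_a=0$ for $a\notin V_i$. Conditionally, $\xi\cdot\omega$ is uniform on $\mathbb R/\mathbb Z$. The integers $t_l$ are distinct as $t$ ranges over $E_a$. So the entries of each $w_a$ are orthogonal under $\bar{\mathbb E}$. By Lemma 12(ii),

$$\bar{\mathbb E}\sum_aw_a^*H_aw_a=\sum_{a\in V_i}\sum_{t\in E_a}H_a(t,t)u_l(t)^2\le4\lambda\|u\|^2,$$

$$\bar{\mathbb E}\sum_{a,j}\frac{|w_a^\top\mathbf 1_{T_j\cap E_a}|^2}{|T_j|}=\sum_j\frac{\|u_l\mathbf 1_{T_j}\|^2}{|T_j|}\le4\lambda\|u\|^2 .$$

Lemma 13 and the Cauchy–Schwarz inequality give $|\bar{\mathbb E}\sum_aw_a^\top f_a^\xi|\le4\sqrt\lambda\,\|u\|N_\xi$. Summing over $i$, $l$ and $\xi$ with the coefficients $|\hat\alpha(\xi)|$ yields

$$|R_1|=O(\sqrt\lambda)\,UN'. \tag{17}$$

To bound $R_2$, fix also $j$ and $a\in I_j\cap V_i$. Let $T_{ja}=\{t\in T_j\mid t\cap I_j=\{a\}\}$. The same orthogonality gives

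$$\big|\bar{\mathbb E}\big[c_j^\xi\,w_a^\top\mathbf 1_{T_{ja}}\big]\big|\le\big(\bar{\mathbb E}(c_j^\xi)^2\big)^{1/2}\,\|u_l\mathbf 1_{T_{ja}}\| .$$

For fixed $j$, the sets $T_{ja}$ are disjoint and there are fewer than $D$ of them. Hence $\sum_a\|u_l\mathbf 1_{T_{ja}}\|\le2\sqrt D\,\|u\mathbf 1_{T_j}\|$. Sum over $j$ using (15) and the inequality $\bar{\mathbb E}\sum_j|T_j|(c_j^\xi)^2\le N_\xi^2$. Then sum over $i$, $l$ and $\xi$ as before. We obtain

$$|R_2|=O(\sqrt{D\lambda})\,UN'. \tag{18}$$

*Step 5: conclusion.* For large $m$, (16) gives $R_3\le U^2/4$. Inserting (17) and (18) in (14), and dividing by $U>0$, we find

$$U\le O(\sqrt{D\lambda})\,N'+O(m^{3/2}\zeta).$$

By (11) and (12),

$$\varepsilon+\mathcal N(\bar z)\le O(D\sqrt\lambda)\,N'+O(m^2\zeta).$$

Now take $L^2$ norms over the conditioning. Each $N_\xi$ has norm at most $\Phi_{n+1}$, so $N'$ has norm $O(\Phi_{n+1})$ by (10). Since $D\sqrt\lambda=O(m^{-\gamma})$ and $\Xi$ was arbitrary, the proposition follows. □

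We can now finish the proof of Theorem 9. By (8), $\Phi_k\le7m^2$. Applying Proposition 15 for $n=0,\dots,k-1$ gives

$$\varepsilon\le O(m^{2-\gamma k})+O(m^2\zeta)=O(m^{-\kappa-1}).$$

For large $m$, this contradicts $\varepsilon\ge m^{-\kappa}$. □

## 5 Conclusion and future research directions

In this paper, we showed that accepting a gap $\rho$ reduces the size of Gomory's cut-generating linear program by a factor $\rho^2$ and no more, up to factors $K^{o(1)}$, provided that $\rho$ is at most half the order of the right-hand side. Piecewise linear functions with fixed breakpoints, combined over a short list of multipliers and subgroups, attain this trade-off. When $\gcd(K,r_0)=1$, the lower bound shows that every system of size $O(n^2)$, including $P\Theta_n(z)$ for any fixed $z$, has gap at least $K^{1-o(1)}/n$.

Several questions remain. Our lower bound does not cover gaps larger than half the order of $r_0$, and smaller systems may exist in that range. The factor $K^{o(1)}$ in our upper bound is polylogarithmic for prime $K$, and we do not know whether the lower bound can be made equally precise.

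Finally, our results concern one linear program that is fixed before the point to be separated is known. They do not limit procedures that choose the breakpoints or the multiplier after seeing that point, and they do not cover semidefinite programs. It would be interesting to know whether either freedom changes the trade-off.
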